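# Near-Maximum-Likelihood Tilings of 0–1 Data with Quasi-Polynomially Many Combinatorial Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical tile describes a 0–1 matrix by nested rectangles, each with its own probability of a 1. The tiles are combinatorial if they may use arbitrary sets of rows and columns. We give a randomized polynomial-time algorithm that competes with the best such model on every matrix, at the price of using more tiles. Given an $m\times n$ matrix, $k\ge2$ and $0<\varepsilon\le1/2$, it partitions the matrix into at most $K=\exp\big((\varepsilon^{-1}\log(k\log mn))^{O(1)}\big)$ rectangles. With probability at least 0.9, their negative log-likelihood is at most $1+\varepsilon$ times that of the best hierarchy of $k$ combinatorial tiles. There is no additive error, and no assumption on the noise, the tile sizes, or the existence of a good ordering. The same holds for the number of mispredicted cells. For output without nesting, a superpolynomial dependence on $k$ is unavoidable.

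## 1 Introduction

A natural way to summarize a 0–1 matrix is to name a few submatrices and report the density of each. Gionis, Mannila and Seppänen [12] turned this idea into a probabilistic model. A *hierarchical tile* is a rectangle with a probability, together with disjoint exception rectangles, which are again hierarchical tiles. The task is to find a model with few tiles and high likelihood.

The difficult case is that of *combinatorial* tiles, whose rows and columns need not be consecutive. The method of [12] orders the matrix spectrally and then searches for contiguous, or *geometric*, tiles. Its guarantee concerns data generated from a simple planted model. In general, no choice of ordering can make this approach work. Consider the $2^k\times k$ matrix whose rows are all the binary vectors. A background and one exception per column describe it exactly. But $K$ geometric tiles can produce at most $2K$ distinct rows, so every ordering needs at least $2^{k-1}$ of them.

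In this paper we fit combinatorial tiles directly, on arbitrary data. Our main result (Theorem 2) is a randomized algorithm that returns a partition $\mathcal P$ of the $m\times n$ matrix $A$ into at most

$$K=\exp\big((\varepsilon^{-1}\log(k\log mn))^{O(1)}\big)$$

rectangles. With probability at least 0.9, its likelihood satisfies

$$-\ln L(A\mid\mathcal P)\ \le\ (1+\varepsilon)\min_{|\tau|\le k}\big(-\ln L(A\mid\tau)\big),$$

where $\tau$ ranges over all combinatorial hierarchies of at most $k$ tiles. The running time is $O(mn\min(K,m))$. It is always polynomial, and it is almost linear when $k$ is polylogarithmic in $mn$ and $\varepsilon$ is fixed. The result also holds for Hamming error, where the known approximation schemes for related low-rank models take time at least exponential in $k$ [3, 8, 21].

The main obstacle is that a noisy matrix may contain many dense rectangles that have nothing to do with the best model, so finding a dense rectangle is no evidence of progress. Instead, we divide almost all cells of the rarer value into pieces, each evenly spread over a rectangle. Every row and every column then picks one of its own rare cells at random and adopts the name of that cell's piece. We show that, unless the best model has little left to gain, these names reveal information about either the entries or the unknown optimal tiles. A potential function turns this into geometric convergence. Two preprocessing steps remove the remaining additive error.

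Section 2 defines the problem. Section 3 gives the algorithms and their analysis, and Section 4 draws consequences. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Description

The input is a 0–1 matrix $A$ with $m\ge2$ rows and $n\ge2$ columns, an integer $k\ge2$, and a number $0<\varepsilon\le1/2$.

**Rectangles and tiles.** A *rectangle* is a set $X\times Y$ of cells, where $X$ is any set of rows and $Y$ any set of columns. A *hierarchical tile* $\tau$ is a rooted tree of $|\tau|$ rectangles, each with a probability. The root is the whole matrix, and the children of a node are disjoint subrectangles of it. Each cell is predicted by the deepest rectangle containing it. The likelihood $L(A\mid\tau)$ treats the cells as independent.

A *flat tiling* of a rectangle is a partition of it into rectangles. A flat tiling of the matrix with $K$ parts is a hierarchical tile with $K+1$ tiles. We write $\mathcal T|S$ for the restriction of a flat tiling $\mathcal T$ to a rectangle $S$.

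**Cost.** We treat two costs together. The *log cost* of $\tau$ is $-\ln L(A\mid\tau)$. Its *Hamming cost* is the number of mispredicted cells when the probabilities are rounded to 0 or 1. For a rectangle $S$ in which a fraction $p$ of the entries are 1, the best single probability gives

$$\operatorname{cost}(S)=|S|\,g(p).$$

For the log cost, $g$ is the entropy $h(p)=-p\ln p-(1-p)\ln(1-p)$. For the Hamming cost, $g(p)=\min(p,1-p)$. The cost of a flat tiling is the sum over its parts. We write $\operatorname{err}$ when we mean specifically the Hamming cost.

Both functions $g$ are concave, symmetric about $1/2$, and zero at 0 and 1. In particular, refining a flat tiling never increases its cost. We use the standard bounds

$$\min(p,1-p)\le h(p)\le2\sqrt{p(1-p)},\qquad p\ln(1/p)\le h(p)\le p\ln(e/p).\tag{1}$$

**Notation.** For $z\ge4$, the symbol $\operatorname{qp}(z,\varepsilon)$ stands for a quantity at most $\exp((\varepsilon^{-1}\ln z)^c)$, where the absolute constant $c$ may differ between occurrences. We put $\operatorname{qp}(z)=\operatorname{qp}(z,1/2)$. Total variation distance is denoted by $\mathrm{TV}$ and mutual information by $\mathrm{MI}$. Entropies are in nats, and $\log$ is to base 2. Arithmetic operations, including logarithms, have unit cost.

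**Removing the hierarchy.** It is enough to compete with flat tilings. The following lemma adapts the clique-versus-independent-set argument of Yannakakis [22].

**Lemma 1.** *For every hierarchical tile $\tau$ with at most $k$ tiles, there is a flat tiling with $2^{O(\log^2k)}$ parts on each of which the deepest tile of $\tau$ is constant. Its cost is at most that of $\tau$.*

*Proof.* We recurse on a rectangle $S$ together with a set of $c$ *candidate* tiles that includes the deepest tile of every cell of $S$. If $c\le3$, splitting by the row and column sets of the candidates finishes with at most 64 parts. For $c\ge4$ we split $S$ into at most $2k+1$ rectangles, each with at most $7c/8$ candidates. This gives the stated bound.

Let $d(t)$ be the number of candidates in the subtree of $t$. If some candidate has $c/4\le d(t)\le3c/4$, split $S$ into its part inside $t$ and two rectangles outside $t$.

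Otherwise every candidate is *heavy* ($d(t)>3c/4$) or *light* ($d(t)<c/4$). The heavy candidates form a chain with fewer than $c/4+1$ members. The light candidates comparable with a light candidate $t$ all lie in the subtree of its highest light ancestor, which may be $t$ itself. So $t$ is comparable with fewer than $c/2+1$ candidates.

A tile that shares both a row and a column with $t$ intersects $t$, and hence is comparable with it. Therefore either at most $3c/4+1/2\le7c/8$ candidates share a row with $t$, or at most that many share a column. Call $t$ *row-small* or *column-small* accordingly.

Group the rows of $S$ by the first row-small tile that uses them. On the leftover rows, group the columns by the first column-small tile that uses them. Each group has at most $7c/8$ candidates. The remaining rectangle meets no light candidate, so it has at most $c/4+1\le7c/8$ candidates. ∎

## 3 Algorithms

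Until the last step of this section we compete with flat tilings of at most $k$ parts. In Sections 3.1–3.3 we allow an additive error $\delta$ per cell, where $0<\delta\le1/2$, and we set

$$\gamma=\varepsilon/26,\qquad p_0=\delta^2/16,\qquad p_1=\gamma p_0,\qquad \alpha=\gamma p_1/k.$$

### 3.1 Spread Pieces

Let $U$ be a set of cells of density $p$ in a rectangle $R=I\times J$. We call $U$ *spread* in $R$ if it has density at most $(1+\gamma)p$ in every subrectangle of area at least $\alpha|R|$.

A set that is not spread can be made denser by *sifting* [1, 17]. Put

$$\ell=\lceil8\gamma^{-1}\ln(1/\alpha)\rceil,\qquad \sigma=\alpha\gamma p_1^{\ell+1}/8.$$

A *trial* draws $\ell$ rows independently and uniformly from $I$. It lets $Y'$ be the set of columns having a cell of $U$ in all these rows. It lets $X'$ be the $\lceil\alpha|I|\rceil$ rows with the most cells of $U$ in $Y'$. The trial *succeeds* if $X'\times Y'$ has area at least $\alpha\sigma|R|$ and $U$ has density at least $(1+\gamma/2)p$ in it.

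**Lemma 2.** *If $p\ge p_1$ and $U$ is not spread in $R$, a trial succeeds with probability at least $\alpha^\ell\sigma$.*

*Proof.* Let $X\times Y$ violate spreadness, so $|X|\ge\alpha|I|$ and $|Y|\ge\alpha|J|$. With probability at least $\alpha^\ell$ all drawn rows lie in $X$. Condition on this event.

Let $d(y)$ be the fraction of $x\in X$ with $(x,y)\in U$, and let $a_j$ be the average of $d(y)^j$ over $y\in J$. Jensen's inequality on $Y$ gives $a_\ell\ge\alpha((1+\gamma)p)^\ell$. Hence

$$a_{\ell+1}\ge a_\ell^{1+1/\ell}\ge e^{-\gamma/8}(1+\gamma)p\,a_\ell\ge(1+3\gamma/4)p\,a_\ell .$$

A column $y$ lies in $Y'$ with probability $d(y)^\ell$. So the variable

$$V=\frac1{|J|}\sum_{y\in Y'}\big(d(y)-(1+\gamma/2)p\big)$$

has mean $a_{\ell+1}-(1+\gamma/2)p\,a_\ell\ge\gamma p\,a_\ell/4\ge2\sigma$.

Since $V\le|Y'|/|J|\le1$, we have $V\ge\sigma$ with probability at least $\sigma$. In that case $|Y'|\ge\sigma|J|$, and the density in $X\times Y'$ is at least $(1+\gamma/2)p$. As $|X'|\le|X|$, the density in $X'\times Y'$ is no smaller. ∎

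Now let $W$ have density at least $p_0$ in a rectangle $S$. We extract pieces greedily, as in [1]. Start with $U=W$, and repeat the following while $|U|>\gamma|W|$.

1. Set $R=S$.
2. Run trials on $U\cap R$, replacing $R$ by the rectangle found whenever a trial succeeds. Stop after $N_0$ consecutive failures.
3. Record the piece $W_b=U\cap R$ and its rectangle $R_b=R$. Remove $W_b$ from $U$.

Let the pieces be $W_1,\dots,W_s$, and let $W_0$ be what remains of $U$.

**Lemma 3.** *We have $|W_0|\le\gamma|W|$ and $s\le\operatorname{qp}(k/\delta,\varepsilon)$. Suppose that $W_b$ is spread in $R_b$. Then, for every flat tiling of $S$ with at most $k$ parts, the part containing a uniform cell of $W_b$ and the part containing a uniform cell of $R_b$ have distributions within total variation distance $2\gamma$.*

*Proof.* In step 2 the density starts at $p_1$ or more, and each success multiplies it by at least $1+\gamma/2$. So there are at most $j=3\gamma^{-1}\ln(1/p_1)$ successes. Every piece therefore has at least $p_1(\alpha\sigma)^j|S|$ cells, which bounds $s$.

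Consider a part that occupies a fraction $u$ of $R_b$. If $u\ge\alpha$, it contains at most a fraction $(1+\gamma)u$ of $W_b$. If $u<\alpha$, it contains at most a fraction $\alpha/p_1=\gamma/k$. Summing the excess over at most $k$ parts gives $2\gamma$. ∎

The algorithm of Section 3.3 runs step 2 at most $\operatorname{qp}(k/\delta,\varepsilon)$ times. By Lemma 2 we can choose $N_0=\operatorname{qp}(k/\delta,\varepsilon)$ so that, with probability at least 0.99, it never stops on a set that is not spread.

For the analysis we use an ideal version of the algorithm, which continues its trials whenever the set is not spread. The two versions coincide with probability at least 0.99, and in the ideal version every piece is spread.

### 3.2 Splitting a Rectangle

Let $S=I\times J$, and let $W$ be the set of cells holding the rarer value in $S$, with ties broken arbitrarily. Let $p\le1/2$ be its density. When $p\ge p_0$, the procedure **Split** does the following.

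1. Decompose $W$ into $W_0,\dots,W_s$ as above.
2. Each row independently picks a uniform cell of $W$ in that row. Its *name* is the index $b$ of the set $W_b$ containing that cell. A row with no cell of $W$ has name 0.
3. Each row also gets a *flag*, which says whether it has more cells of $W$ than the average row.
4. Treat the columns in the same way. Group the rows by name and flag, and likewise the columns. The *children* of $S$ are the products of a row group and a column group.

There are at most $4(s+1)^2$ children.

For the analysis, fix a flat tiling of $S$ with at most $k$ parts $X_t\times Y_t$. The procedure does not know this tiling. Let $T$ denote the part containing a cell. For distributions $\mu'$ on $I$ and $\nu'$ on $J$, let $P(\mu',\nu')$ be the distribution of $T$ under $\mu'\times\nu'$. Let $\mu,\nu$ be the uniform distributions, and put $P=P(\mu,\nu)$.

The next lemma is a relative of the cut-and-paste property of communication protocols [4]. It says that a change of both marginals can affect $T$ only if one of the two changes already does so alone.

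**Lemma 4.** $\mathrm{TV}(P(\mu',\nu'),P)\le\mathrm{TV}(P(\mu',\nu),P)+\mathrm{TV}(P(\mu,\nu'),P)$.

*Proof.* Put $a_t=\mu'(X_t)/\mu(X_t)$ and $b_t=\nu'(Y_t)/\nu(Y_t)$. The three distances are the expectations under $P$ of $(1-a_tb_t)_+$, $(1-a_t)_+$ and $(1-b_t)_+$. For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. ∎

Let $\rho$ and $\bar\rho$ be uniform on $W$ and on $S\setminus W$. Let $\theta(S)$ be the total variation distance between $P$ and the distribution of $T$ under $\rho$. It measures how much the fixed tiling still says about the entries.

For an outcome of Split, let $M$ denote the child containing a cell. Define

- $\Delta$, the total variation distance between the distributions of $M$ under $\rho$ and under $\bar\rho$;
- $G=\mathrm{MI}(M;T)$, for a uniform cell of $S$.

Both depend on the random choices made by Split.

**Lemma 5.** *If $p\ge p_0$ and $\theta(S)\ge\varepsilon/2$, then $\mathbb E[\Delta^2+G]\ge\gamma^2$.*

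*Proof.* Condition on the decomposition. Let $\rho_I,\rho_J$ be the marginals of $\rho$, and put

$$\kappa=\max\{\mathrm{TV}(\rho_I,\mu),\mathrm{TV}(\rho_J,\nu)\}.$$

These two distances are attained on the flagged rows and on the flagged columns, and both events are unions of children. The uniform distribution on $S$ is $p\rho+(1-p)\bar\rho$, so $\kappa\le(1-p)\Delta$ for every outcome. It therefore suffices to derive a contradiction from $\kappa<\gamma$ and $\mathbb EG<\gamma^2$.

Put $w_b=|W_b|/|W|$. For $b\ge1$, let $\mu_b,\nu_b$ be uniform on the rows and on the columns of $R_b$. Convexity and Lemmas 3 and 4 give

$$\theta(S)\le3\gamma+\sum_{b\ge1}w_b\,\mathrm{TV}(P(\mu_b,\nu),P)+\sum_{b\ge1}w_b\,\mathrm{TV}(P(\mu,\nu_b),P).\tag{2}$$

We bound the first sum. Let $\mu_b'$ be the distribution of the row of a uniform cell of $W_b$. A set of rows and its complement define a flat tiling with two parts, so Lemma 3 gives $\mathrm{TV}(\mu_b,\mu_b')\le2\gamma$ for $b\ge1$. The first sum is thus at most $2\gamma+a$, where

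$$a=\sum_{b\ge0}w_b\,\mathrm{TV}(P(\mu_b',\nu),P).$$

Draw $x\sim\rho_I$ and $y\sim\nu$, independently of each other and of the names. Let $\Lambda$ be the joint distribution of the name of $x$ and $T(x,y)$, averaged over the random names. The cell picked by $x$ is uniform in $W$. Hence the name is $b$ with probability $w_b$, and given this, $x$ has distribution $\mu_b'$. It follows that $a=\mathrm{TV}(\Lambda,w\times P)$.

Let $\Lambda'$ be the corresponding distribution when $x\sim\mu$. Its marginals are some distribution $w'$ and $P$. We have $\mathrm{TV}(\Lambda,\Lambda')\le\kappa$ and $\mathrm{TV}(w,w')\le\kappa$. By Pinsker's inequality,

$$a\le2\kappa+\mathrm{TV}(\Lambda',w'\times P)\le2\kappa+\sqrt{\mathrm{MI}_{\Lambda'}(\text{name};T)/2}.$$

The table of all names is independent of $T$, and given the table, $M$ determines the name of $x$. Therefore

$$\mathrm{MI}_{\Lambda'}(\text{name};T)\le\mathrm{MI}(\text{name};T\mid\text{table})\le\mathbb EG<\gamma^2 .$$

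So $a<3\gamma$, and the first sum in (2) is less than $5\gamma$. The same argument applies to the second sum. Hence $\theta(S)<13\gamma=\varepsilon/2$, a contradiction. ∎

When $\theta(S)$ is small, there is little to gain by splitting.

**Lemma 6.** *If $p>0$ and $\theta(S)<\varepsilon/2$, the fixed tiling of $S$ has cost at least $(1-\varepsilon)\operatorname{cost}(S)$.*

*Proof.* Let $q_t$ be the density of $W$ in part $t$. Under $P$ we have $\mathbb Eq_T=p$ and $\mathbb E(q_T-p)_+=\mathbb E(p-q_T)_+=p\,\theta(S)$. Since $g$ is concave and vanishes at 0 and 1,

$$g(q)\ge g(p)\Big(1-\frac{(p-q)_+}{p}-\frac{(q-p)_+}{1-p}\Big).$$

Taking expectations and using $p\le1/2$ gives $\mathbb Eg(q_T)\ge(1-2\theta(S))g(p)$. ∎

### 3.3 Repeated Splitting

Put

$$B=8\gamma^{-2}\ln^2k,\qquad D=\lceil4B\gamma^{-2}\ln(16/\delta)\rceil .$$

The algorithm **Refine** starts from a rectangle $S_0$ and runs for $D$ rounds. In each round it applies Split to every current rectangle whose rarer value has density at least $p_0$.

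**Theorem 1.** *Refine returns a flat tiling of $S_0$ with $\operatorname{qp}(k/\delta,\varepsilon)$ parts, in time $|S_0|\operatorname{qp}(k/\delta,\varepsilon)$. Let $\mathcal T$ be a cheapest flat tiling of $S_0$ with at most $k$ parts. With probability at least $1/2$, the output has cost at most*

$$\frac{\operatorname{cost}(\mathcal T)}{1-\varepsilon}+\delta|S_0|.$$

*Proof.* Each round multiplies the number of rectangles by at most $\operatorname{qp}(k/\delta,\varepsilon)$, and $D$ is polynomial in $\varepsilon^{-1}\ln(k/\delta)$. A trial takes time $O(\ell|S|)$. This gives the bounds on size and time.

In each rectangle $S$, use $\mathcal T|S$ as the fixed tiling. Call $S$ *settled* if $p<p_0$ or $\theta(S)<\varepsilon/2$. Call it *live* if neither it nor any of its ancestors is settled. Let $H(S)\le\ln k$ be the entropy of $T$ for a uniform cell of $S$. If $S$ has $n_0(S)$ zeros and $n_1(S)$ ones, define

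$$\Phi(S)=\sqrt{n_0(S)n_1(S)}\,\big(B+H(S)\big).$$

Consider splitting a live rectangle $S$. For a child $c$, put $u_c=|c|/|S|$ and $\omega_c=\sqrt{\rho(c)\bar\rho(c)}$. Then

$$\sum_c\Phi(c)=\sqrt{n_0(S)n_1(S)}\sum_c\omega_c\big(B+H(c)\big).$$

We use three facts.

- By Cauchy–Schwarz, $\sum_c\omega_c\le\sqrt{1-\Delta^2}\le1-\Delta^2/2$.
- By the definition of $G$, $\sum_cu_cH(c)=H(S)-G$.
- Both $u_c$ and $\omega_c$ lie between $\rho(c)$ and $\bar\rho(c)$, so $\sum_c|\omega_c-u_c|\le2\Delta$.

Also $2\Delta\ln k\le B\Delta^2/4+4(\ln k)^2/B=B\Delta^2/4+\gamma^2/2$, and $B\ge4$. Hence

$$\begin{aligned}\sum_c\omega_c\big(B+H(c)\big)&\le B+H(S)-B\Delta^2/2-G+2\Delta\ln k\\&\le B+H(S)-(\Delta^2+G)+\gamma^2/2 .\end{aligned}$$

By Lemma 5 the expectation is at most $B+H(S)-\gamma^2/2$. Since $H(S)\le B$,

$$\mathbb E\sum_c\Phi(c)\le\Big(1-\frac{\gamma^2}{4B}\Big)\Phi(S).$$

Initially $\Phi(S_0)\le B|S_0|$. After $D$ rounds, the live rectangles therefore have expected total potential at most $B\delta|S_0|/16$. By (1), $\operatorname{cost}(S)\le2\Phi(S)/B$. Markov's inequality shows that, with probability at least $3/4$, the final live rectangles have total cost at most $\delta|S_0|/2$.

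The remaining cells are partitioned by the settled rectangles that have no settled ancestor. Further splitting of these cannot increase the cost. Those with $p<p_0$ cost at most $2\sqrt{p_0}\,|S_0|=\delta|S_0|/2$ in total. By Lemma 6, each of the others costs at most $\operatorname{cost}(\mathcal T|S)/(1-\varepsilon)$. These terms sum to at most $\operatorname{cost}(\mathcal T)/(1-\varepsilon)$.

Passing from the ideal algorithm to the real one loses probability at most 0.01. ∎

Repeating Refine and keeping the cheapest output reduces the failure probability exponentially, without increasing the number of parts. Below we repeat each call a number of times logarithmic in the bound on the total number of calls. With probability at least 0.99, all calls then meet their guarantee.

### 3.4 A Coarse Tiling

Theorem 1 is not enough when the optimal cost is far below $mn$, because $\delta$ would have to be too small. We first find a tiling whose Hamming cost is within a moderate factor of the optimum.

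We begin with a low-rank approximation. All ranks and spans are over $\mathrm{GF}(2)$. The next lemma follows Bringmann, Kolev and Woodruff [7], with the decoding step of Berman and Karpinski [6]. We include a proof for the form we need.

**Lemma 7.** *Suppose that $A$ differs in $E$ cells from a matrix $Q$ of rank at most $k$. Given $A$ and $k$, in time $mn(k\log m)^{O(1)}$ we can find a 0–1 matrix $F$ of rank $O(k\log m)$ that, with probability at least 0.99, differs from $A$ in $O(k^2\log m)E$ cells.*

*Proof.* Let $I$ be the set of rows not yet fitted. Draw $s=8k$ rows independently and uniformly from $I$. Scan the columns of this sample of $A$ in random order, and call a column a *pivot* if it is outside the span of the earlier ones. Fit each row $A_i$, $i\in I$, by the unique vector $v'$ in the row space of the sample that agrees with $A_i$ on the pivots.

Take $i$ uniformly from $I$. Among any $s+1$ rows of $Q$, at most $k$ lie outside the span of the others. So with probability at least $7/8$, the row $Q_i$ is a combination of the sampled rows of $Q$. In that case the same combination $v$ of rows of $A$ differs from $A_i$ in at most $f$ positions. Here $f$ is the total number of differences between $A$ and $Q$ in the $s+1$ rows, and $\mathbb Ef\le(s+1)E/|I|$.

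Given the first $j-1$ pivots, the $j$th is uniform among the $N_j$ columns outside their span. It hits a disagreement between $v$ and $A_i$ with probability at most $f/N_j$. If it is the first pivot to do so, then $v$ and $v'$ differ in at most $N_j$ positions. If no pivot does so, then $v=v'$. There are at most $s$ pivots, so the expected distance from $v'$ to $A_i$ is at most $(s+1)f$.

By Markov's inequality, the expected fraction of rows fitted with more than $8(s+1)^2E/|I|$ errors is at most $1/8+1/8$. So with probability at least $1/2$, the $\lceil|I|/2\rceil$ best-fitted rows have at most $8(s+1)^2E$ errors in total. Repeat $O(\log m)$ times, keep the best such half, and continue with the other rows. There are at most $1+\log m$ phases, each adding at most $s$ to the rank. ∎

We now run the rank-halving recursion of Nisan and Wigderson [19] on $F$. Refine supplies the large constant rectangles that this recursion needs. Where it cannot supply one, the region is noisy enough to be left unsplit.

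**Lemma 8.** *Let $\mathcal T$ be a flat tiling of $A$ with at most $k$ parts. Given $A$ and $k$, in time $mn\operatorname{qp}(k\log mn)$ we can find a flat tiling $\mathcal S$ with $\operatorname{qp}(k\log mn)$ parts such that, with probability at least 0.98,*

$$\operatorname{err}(\mathcal S)\le C\operatorname{err}(\mathcal T),\qquad\text{where } C=(k\log mn)^{O(1)}.$$

*Proof.* Let $Q$ take the majority value on each part of $\mathcal T$. It has rank at most $k$. Compute $F$ by Lemma 7, let $r=O(k\log m)$ bound its rank, and put $\eta=1/(4r+4)$. For the analysis, *mark* every cell where $A$ differs from $Q$ or from $F$. There are $O(k^2\log m)\operatorname{err}(\mathcal T)$ marked cells.

Starting from the whole matrix, process a rectangle $S=I\times J$ as follows.

*Step 1.* If $F[S]$ has rank at most 1, its ones form a rectangle. Output at most three rectangles that partition $S$ and on which $F$ is constant. Their Hamming cost is at most the number of marked cells in $S$.

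*Step 2.* Otherwise run Refine on $S$ for the Hamming cost, with $\varepsilon=1/2$ and $\delta=\eta/8$. It returns at most $K_0=\operatorname{qp}(k\log mn)$ parts. Look for a part $R$ with $|R|\ge|S|/(2K_0)$ on which $F$ differs from a constant in at most $\eta|R|$ cells. If there is none, output $S$.

We claim that in this case at least $\eta|S|/8$ cells of $S$ are marked. Suppose not. Then $\operatorname{err}(\mathcal T|S)<\eta|S|/8$, so the output of Refine has Hamming cost at most $3\eta|S|/8$. Hence $F$ differs in at most $\eta|S|/2$ cells from a matrix that is constant on each part. The parts of area at least $|S|/(2K_0)$ cover at least half of $S$, so one of them qualifies as $R$. This proves the claim. In particular, $\operatorname{err}(S)$ is at most $8/\eta$ times the number of marked cells in $S$.

*Step 3.* If $R$ is found, we make it exactly constant by an argument of Gavinsky and Lovett [11]. Subtract the constant from $F[R]$. The result has rank at most $r+1$ and density at most $\eta$. Keep the rows of density at most $2\eta$, which are at least half of the rows. A basis chosen among them has ones in at most a fraction $2\eta(r+1)=1/2$ of the columns, and all kept rows vanish on the other columns. So $F$ is constant on a rectangle $X\times Y$ of area at least $|S|/(8K_0)$.

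The Frobenius rank inequality gives

$$\operatorname{rank}F[X\times J]+\operatorname{rank}F[I\times Y]\le\operatorname{rank}F[S]+1 .$$

If the first term is the smaller one, recurse on $X\times J$ and on $(I\setminus X)\times J$. Otherwise split the columns by $Y$ in the same way. In the first branch the rank is at most $\lceil\frac12\operatorname{rank}F[S]\rceil$. In the second the area is at most $(1-1/(8K_0))|S|$.

A path of the recursion takes the first branch at most $\lceil\log r\rceil$ times and the second at most $8K_0\ln(mn)$ times. The number of leaves is therefore at most

$$(8K_0\ln(mn)+1)^{\lceil\log r\rceil+1}=\operatorname{qp}(k\log mn).$$

The time bound follows. The total Hamming cost is at most $8/\eta$ times the number of marked cells. ∎

### 3.5 Removing the Additive Error

The parts of the coarse tiling may be extremely sparse, so we still cannot apply Theorem 1 to them. We first group their rows and columns by degree. We will see that no tiling with $k$ parts can gain much on the blocks that remain very sparse after this step.

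**Theorem 2.** *Fix the log cost or the Hamming cost. There is a randomized algorithm that, given an $m\times n$ 0–1 matrix, $k\ge2$ and $0<\varepsilon\le1/2$, returns a flat tiling with at most $K=\operatorname{qp}(k\log mn,\varepsilon)$ parts, in time $O(mn\min(K,m))$. With probability at least 0.9, its cost is at most $1+\varepsilon$ times the least cost of a hierarchical tile with at most $k$ combinatorial tiles.*

*Proof.* We first compete with a cheapest flat tiling $\mathcal T$ of at most $k$ parts. Compute $\mathcal S$ by Lemma 8. By (1), $\operatorname{err}(\mathcal S)\le C\operatorname{cost}(\mathcal T)$. Put

$$N=(2+\log m)(2+\log n),\quad \zeta=\frac{\varepsilon}{C\ln(emn)},\quad \Gamma=\Big(\frac{2kN}{\zeta}\Big)^2,\quad p_*=(e\Gamma)^{-1/\varepsilon}.$$

Take a part $S$ of $\mathcal S$. Let $W$ be its cells of the rarer value, and put $w=|W|=\operatorname{err}(S)$. The *degree* of a row or column of $S$ is its number of cells in $W$. Group the rows by $\lfloor\log(\text{degree})\rfloor$, with a separate group for degree zero, and do the same for the columns. This divides $S$ into at most $N$ *blocks*.

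Call a block *sparse* if $W$ has density at most $p_*$ in it. Output each sparse block as it is. On every other block, run Refine with parameters $\varepsilon$ and $\delta=\varepsilon p_*/C$. Since $\ln(1/\delta)$ is polynomial in $\varepsilon^{-1}\ln(k\log mn)$, the output has $\operatorname{qp}(k\log mn,\varepsilon)$ parts and is found in time $mn\operatorname{qp}(k\log mn,\varepsilon)$.

*Blocks that are not sparse.* For such a block $Z$ we have $\delta|Z|\le\varepsilon|W\cap Z|/C$. By Theorem 1, the output on $Z$ costs at most

$$\frac{\operatorname{cost}(\mathcal T|Z)}{1-\varepsilon}+\frac{\varepsilon|W\cap Z|}{C}.\tag{3}$$

*Sparse blocks.* A block without cells of $W$ costs nothing. Let $Z$ be a sparse block in which $W$ has density $p>0$. Call a part of $\mathcal T|Z$ *minor* if it holds at most $\zeta w/(kN)$ cells of $W$, and *major* otherwise.

The rows of $Z$ have degrees in some range $[d,2d)$. So $Z$ has at most $w/d$ rows, while a major part has at least $\zeta w/(2kNd)$ rows. The same reasoning applies to the columns. A major part thus occupies at least a fraction $1/\Gamma$ of $Z$, and $W$ has density at most $\Gamma p\le1/2$ in it.

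For the log cost, (1) shows that $Z$ costs at most $\ln(e/p)\le\ln(emn)$ per cell of $W$. A major part costs at least

$$\ln\frac1{\Gamma p}=\ln\frac ep-\ln(e\Gamma)\ge(1-\varepsilon)\ln\frac ep$$

per cell of $W$, because $p\le p_*$. For the Hamming cost, both $Z$ and its major parts cost exactly 1 per cell of $W$. In either case, if the minor parts of $Z$ hold $w_Z$ cells of $W$, then

$$\operatorname{cost}(Z)\le\frac{\operatorname{cost}(\mathcal T|Z)}{1-\varepsilon}+w_Z\ln(emn).\tag{4}$$

*Summing up.* There are at most $kN$ minor parts in $S$, so $\sum_Zw_Z\le\zeta w$. The additive terms in (3) and (4) therefore total at most $2\varepsilon w/C$ in $S$. Summing over all $S$, the output costs at most

$$\frac{\operatorname{cost}(\mathcal T)}{1-\varepsilon}+\frac{2\varepsilon}{C}\operatorname{err}(\mathcal S)\le(1+4\varepsilon)\operatorname{cost}(\mathcal T).$$

The total failure probability is below 0.1.

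To finish, replace $\varepsilon$ by $\varepsilon/4$ and $k$ by the bound $2^{O(\log^2k)}$ of Lemma 1. The number of parts and the time per cell remain bounded by some $K=\operatorname{qp}(k\log mn,\varepsilon)$. If $K\ge2m$, return instead the tiling that splits each row into its zeros and its ones. It has cost zero and takes time $O(mn)$. ∎

## 4 Consequences

**The MDL score.** The score used in [12] is $s(A\mid\tau)=c|\tau|\log(mn)-\log L(A\mid\tau)$, for a constant $c$. Run Theorem 2 for all powers of two $k\le4m$ and keep the output with the lowest score. If an optimal model $\tau^*$ has at most $k^*\ge2$ tiles, then with probability at least 0.9 the resulting score is at most

$$(1+\varepsilon)\,s(A\mid\tau^*)+c\cdot\operatorname{qp}(k^*\log mn,\varepsilon).$$

**One probability per column.** In [12] the model is also extended towards subspace clustering, by giving each tile a separate probability for each of its columns. The algorithm competes with these models too.

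**Corollary 1.** *For the log cost, Theorem 2 remains true when each of the $k$ competing tiles has one probability per column.*

*Proof.* Apply the partition of Lemma 1. In each part the prediction depends only on the column, and the best choice is the frequency $p_y$ of ones in column $y$ of that part. Each $p_y$ lies in $\{0,1\}\cup[1/m,1-1/m]$.

Divide the columns of each part into $O(\varepsilon^{-1}\log m)$ groups. Within a group, all $p_y$ lie on the same side of $1/2$, and the values $\min(p_y,1-p_y)$ agree up to a factor $1+\varepsilon$. By concavity, using one frequency per group multiplies the cost by at most $1+\varepsilon$.

This gives a flat tiling with $2^{O(\log^2k)}\varepsilon^{-1}\log m$ parts. Apply Theorem 2 to compete with it, and rescale $\varepsilon$. ∎

**Communication with errors.** Suppose that one player knows a row, another knows a column, and they want to guess the entry.

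**Corollary 2.** *Given $A$, $c\ge1$ and $0<\varepsilon\le1/2$, a randomized polynomial-time algorithm finds a deterministic protocol using $(\varepsilon^{-1}(c+\log\log mn))^{O(1)}$ bits. With probability at least 0.9, it errs on at most $1+\varepsilon$ times as many cells as the best deterministic $c$-bit protocol.*

*Proof.* A $c$-bit protocol gives a flat tiling with at most $2^c$ parts. Apply Theorem 2 for the Hamming cost. Every step of the algorithm divides a rectangle by its rows or by its columns, so the output is a protocol tree with at most $K$ leaves. The standard balancing procedure [18, Chapter 2] reduces its depth to $O(\log K)$. ∎

**The number of tiles.** There are matrices whose ones can be partitioned into $k$ rectangles, while covering the zeros takes $k^{\tilde\Omega(\log k)}$ rectangles [2]. Such a matrix has a hierarchical tile of cost zero with $k+1$ tiles. After removing duplicates it has at most $2^k$ rows and $2^k$ columns, so $\log mn\le2k$. Any relative guarantee forces the output to have cost zero. Hence, for flat output, $K$ cannot be polynomial in $k\log mn$, whatever the running time.

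## 5 Related Work

Hierarchical tiles were introduced in [12]. For ordered data, Tatti and Vreeken [20] find an optimal single subtile and build the hierarchy greedily. Givoni, Cheung and Frey [13] study likelihood-based heuristics for disjoint combinatorial tiles. We know of no earlier algorithm with a relative guarantee for the likelihood of arbitrary noisy data whose time and number of tiles are both subexponential in $k$.

For the Hamming cost, the closest results concern binary low-rank approximation. The schemes of Ban et al. [3] and Fomin et al. [8] take time doubly exponential in the rank. That of Velingker et al. [21] takes singly exponential time. They handle overlapping factors, which we do not, but turning their output directly into disjoint tiles gives exponentially many. The algorithm of [7] runs in polynomial time, but it loses a factor $O(k^2\log n)$ in the error and returns a low-rank matrix.

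Weak regularity [9] gives additive error $\delta mn$ with $2^{\operatorname{poly}(k/\delta)}$ blocks. At the price of the extra factor $1/(1-\varepsilon)$, Theorem 1 makes the dependence on both $k$ and $1/\delta$ quasi-polynomial. Bedaywi et al. [5] use regularity to design protocols for general communication games, with an additive loss in utility. Harsha, Jain and Radhakrishnan [14] show that fractional rectangle partitions yield protocols under product distributions, with some increase in error. Computing deterministic communication complexity exactly is NP-hard [10, 15].

Several of our tools come from elsewhere. Section 3.1 is a version of the sifting and decomposition methods of [1, 17]. Lemmas 1 and 7 and the recursion in Lemma 8 adapt [6, 7, 11, 19, 22], as indicated in the text. The factor $\sqrt{n_0n_1}$ in the potential is the splitting criterion of Kearns and Mansour [16]. What we add is the naming rule and its analysis, the potential that combines this criterion with the entropy of the unknown tiling, and the reduction from relative to additive error.

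## 6 Concluding Remarks

We have shown that the negative log-likelihood of the best hierarchy of $k$ combinatorial tiles can be matched within a factor $1+\varepsilon$, on every 0–1 matrix, in randomized polynomial time. For fixed $\varepsilon$, the number of tiles used is quasi-polynomial in $k\log mn$. The algorithm regroups rows and columns separately inside each rectangle, which lets it avoid the exponential cost of a single ordering.

The exponents in our bounds are large, and we make no claim about practical performance. It would be useful to reduce them, to remove the dependence of $K$ on $\log mn$, and to extend the relative guarantee to real-valued data and to tensors.
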